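\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[assumption]{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Mc}{\mathcal M}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\clk}{\mathsf c}
\newcommand{\inv}{\mathsf t}
\newcommand{\Law}{\operatorname{Law}}

\title{Mimicking Stochastic Volatilities under Marginal Constraints:\\ Strong Existence and Uniqueness}
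\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among martingales calibrated at finitely many dates, we look for the one whose volatility is closest to that of a reference model. The reference may depend on the price and on the whole past of a stochastic factor, as in the Heston, SABR and rough Bergomi models. We prove that, in every dimension and under general convex constraints, there is exactly one optimizer, and that it is adapted to the Brownian motion driving the reference. It is a cyclically monotone image of an explicit process, as in the Bass construction, and every minimizing sequence converges to it. The proof uses neither a PDE nor dual attainment.
\end{abstract}

\section{Introduction}

Option prices at finitely many maturities are compatible with many martingale models. One way to choose among them is to fix a reference model with realistic dynamics and to change it as little as the data permit. Semimartingale optimal transport \cite{TT13,HT19} gives a precise form to this principle, and Guo--Loeper--Wang \cite{GLW22} applied it to local-stochastic volatility models.

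The selected model is well understood when the reference is Brownian motion. The martingale Benamou--Brenier problem has a unique optimizer \cite{BBHK20}. For irreducible marginals this optimizer is a Bass martingale, that is, the image of a Brownian motion under gradients of convex functions \cite{BBST}. This structure underlies the calibration method of Conze and Henry-Labord\`ere \cite{CHL21}. It has been extended to other reference laws by Tschiderer \cite{Ts24} and Acciaio--Marini \cite{AM26}, and to state-dependent one-step kernels by Marini \cite{Ma26a}.

For a reference diffusion $\hs(t,x)$, Marini \cite{Ma26b} proposed to minimize $\EE\int|\sigma_t-\hs(t,M_t)|^2dt$ over calibrated martingales $dM_t=\sigma_t\,dB_t$, with the Brownian motion fixed in advance. He showed that interpolations of $q_x$-Bass martingales approach the optimal value, and suggested adding latent factors to obtain stochastic volatility references. That work does not determine whether an optimal model exists, whether it is unique, or whether the interpolations converge.

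We answer these questions for the more general problem
\begin{equation}\label{eq:main}
\inf_{dM_t=\sigma_t\,dZ_t}\ \EE\left[\int_0^T|\sigma_t-\hs(t,W,M_t)|^2\,dt\right]+\Psi\big(\Law(W,M_{T_0},\dots,M_{T_n})\big).
\end{equation}
Here $Z=(B,W)$ is a fixed Brownian motion, $W$ drives the volatility factors, and $B$ is the noise specific to the prices. The reference $\hs$ is a non-anticipative functional of $W$, and need not be Markovian, bounded or uniformly elliptic. We require the block of $\hs$ acting on $B$ to be invertible and, unlike \cite{Ma26b}, the derivative in the price to be locally Lipschitz. The convex functional $\Psi$ encodes the calibration constraints.

Our main result, Theorem~\ref{thm:main}, states that \eqref{eq:main} has a unique optimizer. Neither jumps nor additional randomness can match its cost. The optimizer has a Bass-type representation and a volatility in feedback form, and it attracts all minimizing sequences. In particular, any chain of square-integrable marginals in convex order selects exactly one closest model to a Heston or rough Bergomi reference with correlation in $(-1,1)$ (Corollary~\ref{cor:marginals}). No irreducibility is needed.

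Two recent works are close to ours in aim. Chassagneux--Cr\'epey--Loeper--Ruelland \cite{CCLR26} prove uniqueness in law and stability for calibration to finitely many prices. They treat Markovian costs that force bounded characteristics, under ellipticity and regularity assumptions on the Hamilton--Jacobi--Bellman equation. Beiglb\"ock--Hasenbichler--Pammer \cite{BHP26a} calibrate stochastic volatility references by a generalized Bass construction that matches the maturities successively. In \eqref{eq:main}, all maturities are optimized together and the reference is evaluated along the candidate.

This last feature makes the cost non-convex in $\sigma$. Moreover, the cost grows only linearly in $\sigma\sigma^\top$, so compactness yields only a relaxed optimizer, which may jump and need not be adapted to $Z$. Dynamic programming would lead to a nonlinear backward stochastic PDE with irregular terminal data. We argue on paths instead. In Section~\ref{sec:monotone} we show that, given $W$, a relaxed optimizer is in cyclically monotone relation with an explicit process $Y$. In Section~\ref{sec:rigidity}, the core of the paper, we show that this relation implies pathwise uniqueness. Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:applications} contains applications, and shows that invertibility cannot be replaced by H\"ormander's condition.

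Several ingredients are borrowed. The exchange argument of Section~\ref{sec:monotone} follows the monotonicity principles of optimal transport and Skorokhod embedding \cite{GM96,BCH17}. The drift of $Y$ is the one suggested by the stochastic maximum principle; compare \cite{BT22}. The passage from pathwise uniqueness to strong existence is that of Yamada--Watanabe, in the form given by Kurtz \cite{Ku14}. Our estimate on the logarithm of a distance is in the spirit of \cite{CDL08,CJ18}. To our knowledge, the construction of Section~\ref{sec:rigidity}, which surrounds two solutions by steered copies of one of them, is new.

\paragraph{Notation.}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Hilbert--Schmidt norm and inner product, and $\mathcal P_2(A)$ for the probability measures on $A$ with finite second moment. For a vector martingale $M$, $\langle M\rangle$ is the trace of the predictable bracket. A set $\Gamma\subseteq\RR^d\times\RR^d$ is \emph{cyclically monotone} if
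\[
\sum_{j=1}^p y_j\cdot(x_{j+1}-x_j)\le0\qquad\text{for all }(y_1,x_1),\dots,(y_p,x_p)\in\Gamma,\quad x_{p+1}:=x_1 .
\]
The definition is symmetric in $x$ and $y$. Such a set is contained in the subdifferential of a convex function \cite[Theorem~24.8]{Ro70}. To \emph{glue} filtered spaces along an initial variable and a Brownian motion means to identify these and make the spaces conditionally independent given them. Gluing preserves martingales (Lemma~\ref{lem:gluing}).

\section{The calibration problem and its relaxation}\label{sec:setting}

Fix dates $0=T_0<\dots<T_n=T$, an open convex set $A\subseteq\RR^d$, a law $\mu\in\mathcal P_2(A)$ and an integer $k\ge0$. We are given a filtered probability space satisfying the usual conditions, a Brownian motion $Z=(B,W)$ in $\RR^d\times\RR^k$, and an $\Fc_0$-measurable $X_0\sim\mu$. The infimum in \eqref{eq:main} is taken over the class $\Mc$ of $A$-valued square-integrable martingales $M=X_0+\int\sigma\,dZ$. The reference has the form
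\[
\hs_t(x)=\hs(t,W,x)=\kappa_t\,g_t(x),\qquad g_t(x)=\big(\beta_t(x),\gamma_t(x)\big)\in\RR^{d\times d}\times\RR^{d\times k},
\]
where the scalar $\kappa$ and the matrix $g$ are non-anticipative Borel functionals of $W$. The factor $\kappa$ allows the reference to vanish at exceptional times. The functional $\Psi$ takes values in $[0,\infty]$ and is defined on laws $\pi$ of points $(w,x_0,\dots,x_n)\in C([0,T];\RR^k)\times(\RR^d)^{n+1}$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The process $\kappa$ is nonnegative and continuous, and $\PP(\kappa_t>0)=1$ for every $t\in(0,T]$.
\item\label{A2} The map $g_t$ is $C^1$ and $\beta_t(x)$ is invertible. For each compact $K\subset A$ there is a continuous process $L^K$, adapted to $W$, such that a.s., for all $t$ and all $x,x'\in K$,
\[
|g_t(x)|+|\nabla g_t(x)|+|\beta_t(x)^{-1}|\le L^K_t,\qquad|\nabla g_t(x)-\nabla g_t(x')|\le L_t^K|x-x'|.
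\]
\item\label{A3} $\Psi$ is convex, and lower semicontinuous along weakly convergent sequences for which the second moments of $x_0,\dots,x_n$ are bounded. If $\Psi(\pi)<\infty$, then $x_0\sim\mu$ and $x_n\in A$ a.s.\ under $\pi$.
\item\label{A4} Either $\int|x_n|^2d\pi$ is bounded on $\{\Psi<\infty\}$, or $|\hs_t(x)|\le C(1+|x|)$ for a constant $C$.
\end{enumerate}
\end{assumption}

Exact calibration corresponds to $\Psi\in\{0,\infty\}$. We next enlarge $\Mc$ to a class in which minimizing sequences have limits.

\begin{definition}[Relaxed model]
A relaxed model consists of a filtered probability space, whose filtration $(\Fc_t)$ need not be right-continuous, an $(\Fc_t)$-Brownian motion $Z=(B,W)$, and a square-integrable $(\Fc_t)$-martingale $M$ with $M_T\in A$ a.s.
\end{definition}

Let $(\bar\Fc_t)$ be the usual augmentation and $\bar M$ the c\`adl\`ag version of $\EE[M_T|\bar\Fc_t]$. Then $M_t=\bar M_t$ a.s.\ for all but countably many $t$. Keeping both processes allows for a jump immediately after a maturity. The function $\varphi:=\min\{1,\operatorname{dist}(\cdot,A^c)\}$ is concave on $\bar A$, so optional stopping gives
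\begin{equation}\label{eq:contain}
\PP\Big(\inf_t\varphi(\bar M_t)<\delta',\ \varphi(M_T)\ge\delta\Big)\le\delta'/\delta\qquad(\delta,\delta'>0).
\end{equation}
Hence almost every path of $\bar M$ stays in a compact subset of $A$. Define $\sigma$ by $[\bar M,Z]=\int\sigma\,dt$, and set
\begin{align}
N_t&:=M_t-M_0-\int_0^t\hs_s(\bar M_s)\,dZ_s,\nonumber\\
Y_t&:=\int_0^t\hs_s(\bar M_s)\,dZ_s+\int_0^tb_s\,ds,\qquad b_s:=\nabla\hs_s(\bar M_s)^*\big[\sigma_s-\hs_s(\bar M_s)\big].\label{eq:Y}
\end{align}
The star denotes the adjoint, so the $l$-th coordinate of $b$ is $\langle\partial_l\hs,\sigma-\hs\rangle$. The cost of the model is $J(M):=\EE|N_T|^2$ if $\EE\int_0^T|\hs_t(\bar M_t)|^2dt<\infty$, and $J(M):=\infty$ otherwise. On $\Mc$ this is the first term of \eqref{eq:main}. With $\pi^M:=\Law(W,M_{T_0},\dots,M_{T_n})$, a \emph{relaxed optimizer} is a minimizer of the objective $J(M)+\Psi(\pi^M)$ over all relaxed models.

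\begin{theorem}[Strong existence and uniqueness]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that some relaxed model has finite objective.
\begin{enumerate}[label=(\roman*)]
\item\label{it:unique} Problem \eqref{eq:main} has a unique optimizer $M^*\in\Mc$. It is a relaxed optimizer and is adapted to the augmented filtration of $(X_0,Z)$. Moreover, there is a Borel map $\Phi$ such that every relaxed optimizer satisfies $M_T=\Phi(M_0,Z)$ a.s.
\item\label{it:bass} Let $Y^*$ be given by \eqref{eq:Y} for $M^*$. For each $t\in(T_i,T_{i+1}]$ there is a random map $m_t$ with cyclically monotone graph, determined by $(X_0,Z_{\cdot\wedge T_i},W_{\cdot\wedge t})$, such that
\[
M_t^*=m_t(Y_t^*)\quad\text{a.s.}
\]
\item\label{it:feedback} For a.e.\ $t$, the volatility $\sigma_t^*$ is a function of $(W_{\cdot\wedge t},M^*_{T_0\wedge t},\dots,M^*_{T_n\wedge t})$. If $\Psi$ depends only on the laws of the pairs $(w,x_i)$, it is a function of $(W_{\cdot\wedge t},M^*_t)$.
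\item\label{it:conv} Every minimizing sequence $(M^l)\subset\Mc$ satisfies, for $1\le p<2$,
\[
\EE\Big[\sup_{t\le T}|M^l_t-M^*_t|^p\Big]+\EE\Big[\Big(\int_0^T|\sigma^l_t-\sigma^*_t|^2dt\Big)^{p/2}\Big]\longrightarrow0 .
\]
This also holds for $p=2$ if the terminal law is prescribed, or if $\hs$ is Lipschitz in $x$ with a deterministic constant.
\end{enumerate}
\end{theorem}

For a Brownian reference, $Y^*=B$, and \ref{it:bass} is the Bass representation conditional on the past up to the last maturity.

We will use the following reduction. Let $\TT\subset[0,T]$ be countable and dense and contain the maturities. Replace $\Fc_t$ by $\sigma(Z_s,M_q:s,q\le t,\ q\in\TT)$ and $M_t$ by the corresponding conditional expectation of $M_T$. This does not change $(M_q)_{q\in\TT}$, $\bar M$, $\sigma$, $Y$ or the objective. We call the resulting model \emph{reduced}. It can be realized on a Polish space.

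\section{Existence and monotonicity of relaxed optimizers}\label{sec:monotone}

The existence of a relaxed optimizer is a compactness statement, proved in the appendix.

\begin{proposition}\label{prop:compact}
Let $(M^l)$ be relaxed models with bounded objective. Then $\EE|M^l_T|^2$ is bounded, and there is a relaxed model $M$ such that, along a subsequence, $(Z^l,M^l_{T_0},\dots,M^l_{T_n})\to(Z,M_{T_0},\dots,M_{T_n})$ in law,
\[
J(M)\le\liminf J(M^l)\qquad\text{and}\qquad\Psi(\pi^M)\le\liminf\Psi(\pi^{M^l}).
\]
In particular, a relaxed optimizer exists.
\end{proposition}

To obtain an optimality condition, we exchange the futures of copies of an optimizer that share the path of $W$. This leaves $\pi^M$ unchanged, so no multiplier for the constraints is needed.

\begin{proposition}[Monotonicity principle]\label{prop:monotone}
Let $M$ be a reduced relaxed optimizer, let $t\in\TT\cap(T_i,T_{i+1}]$, and set $\xi:=(Z_{\cdot\wedge T_i},(M_q)_{q\in\TT,\,q\le T_i})$. Then the support $\Gamma_t(\xi,W)$ of the conditional law of $(Y_t,M_t)$ given $(\xi,W)$ is a.s.\ cyclically monotone.
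\end{proposition}

\begin{proof}
Glue $p\geq2$ copies of the model along $\xi$ and $W$, index them cyclically, and let $(\Gc_s)$ be the joint filtration. The copies coincide up to $T_i$, and $\Gc_{T_i}$ is generated by $\xi$. It suffices to prove that
\[
\Delta:=\sum_{j=1}^pY_t^j\cdot(M_t^{j+1}-M_t^j)\le0\quad\text{a.s.},
\]
since this closed condition then holds on the product of the conditional supports.

Fix a compact $K\subset A$, a compact neighbourhood $K'\subset A$ of $K$, and $c>0$. Let $G\in\Gc_t$ be the event on which $\Delta>0$, $\kappa+L^{K'}\le c$ on $[0,t]$, and, for all $j$, $|Y^j_t|\le c$, $M_t^j\in K$ and $\bar M^j_s\in K$ for $s<t$. We must show that $\PP(G)=0$. Set
\[
R_s:=\EE\big[\one_G(M^2_t-M^1_t)\,\big|\,\Gc_s\big],\qquad s\le t .
\]
This martingale is bounded. As $G$ is invariant under cyclic permutations of the copies, $R_s=0$ for $s\le T_i$. Also, for $s<t$, its c\`adl\`ag version $\bar R_s$ vanishes unless $\bar M^1_s\in K$ and $\kappa_s+L_s^{K'}\le c$.

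Let $\chi$ be an independent Bernoulli variable with parameter $\varepsilon$, revealed at time $t$. Define a relaxed model as follows. On $G\cap\{\chi=1\}$, let $\widetilde M_T:=M^2_T$, and let $\widetilde B$ follow $B^1$ up to $t$ and the increments of $B^2$ afterwards. Elsewhere, let $\widetilde M_T:=M_T^1$ and $\widetilde B:=B^1$. Then $(\widetilde B,W)$ is a Brownian motion by L\'evy's theorem, and
\[
\widetilde M_s=M^1_s+\varepsilon R_s\quad(s<t),\qquad\widetilde M_t=M_t^1+\chi R_t .
\]
By the invariance of $G$, the vector $(W,\widetilde M_{T_0},\dots,\widetilde M_{T_n},\widetilde N_T-\widetilde N_t)$ has the same law as for the first copy. Optimality and the orthogonality of martingale increments therefore give $\EE|\widetilde N_t|^2\ge\EE|N^1_t|^2$. By \ref{A2},
\[
\widetilde N_t=N^1_t+\chi R_t-\varepsilon\int_0^t\nabla\hs_s(\bar M_s^1)\bar R_s\,dZ^1_s+O_{L^2}(\varepsilon^2).
\]
Expand the square, divide by $\varepsilon$ and let $\varepsilon\to0$. Since $\EE[\chi]=\EE[\chi^2]=\varepsilon$, we obtain
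\begin{align*}
0&\le\EE|R_t|^2+2\EE[R_t\cdot N_t^1]-2\EE\int_0^tb^1_s\cdot\bar R_s\,ds
=\EE\big[|R_t|^2+2R_t\cdot(M_t^1-M_0-Y_t^1)\big].
\end{align*}
Now $\EE[R_t\cdot M_0]=0$, and $|R_t|^2+2R_t\cdot M^1_t=\one_G(|M^2_t|^2-|M_t^1|^2)$ has mean zero by symmetry. Thus $\EE[\one_GY^1_t\cdot(M^2_t-M^1_t)]\le0$. Summing over cyclic permutations gives $\EE[\one_G\Delta]\le0$, so $\PP(G)=0$.
\end{proof}

At a fixed time, $Y$ avoids the points at which such a relation is multivalued. The proof uses the classical covering of these points by Lipschitz graphs; see \cite{AA99}.

\begin{lemma}\label{lem:single}
In a relaxed model, let $T_i<t\le T$, let $\xi$ be $\Fc_{T_i}$-measurable, and let $\Gamma$ be a closed cyclically monotone random set, measurable with respect to $(\xi,W)$. Then a.s.\ there is at most one $x$ with $(Y_t,x)\in\Gamma$.
\end{lemma}

\begin{proof}
For distinct $z,z'\in\mathbb Q^d$, let $H$ be the set of $y$ such that $(y,x),(y,x')\in\Gamma$ for some $x,x'$ with $|x-z|,|x'-z'|\le|z-z'|/4$. It suffices to show that $\PP(Y_t\in H)=0$. Let $e:=(z-z')/|z-z'|$. Monotonicity gives $|e\cdot(y-\bar y)|\le\frac12|y-\bar y|$ for $y,\bar y\in H$. Hence the $\varepsilon$-neighbourhood of $H$ meets each line parallel to $e$ in a set of diameter at most $6\varepsilon$.

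For $s\in[T_i,t)$, write $Y_t=Y_s+\int_s^t\hs_u(\bar M_s)\,dZ_u+I_s$. Since $\bar M$ has a left limit at $t$, the quadratic variation of the martingale part of $I_s$ is a.s.\ $o(t-s)$ as $s\uparrow t$. Since $b\in L^2(dt)$, its drift part is a.s.\ $o(\sqrt{t-s})$. Thus $I_s/\sqrt{t-s}\to0$ in probability.

Given $\bar\Fc_s$ and $W$, the set $H$ is fixed and $Y_t-I_s$ is Gaussian with covariance $\Sigma_s=\int_s^t\kappa_u^2(\beta_u\beta_u^\top)(\bar M_s)\,du$. Therefore, for $\varepsilon,c>0$,
\[
\PP(Y_t\in H)\le\PP\big(|I_s|>\varepsilon\sqrt{t-s}\big)+\PP\big(\lambda_{\min}(\Sigma_s)<c(t-s)\big)+\frac{6\varepsilon}{\sqrt{2\pi c}} .
\]
By \ref{A1} and \ref{A2}, $\liminf_{s\uparrow t}\lambda_{\min}(\Sigma_s)/(t-s)>0$ a.s. Let $s\uparrow t$, then $\varepsilon\to0$, then $c\to0$.
\end{proof}

\section{Pathwise uniqueness from monotonicity}\label{sec:rigidity}

We now show that two martingales tied to their processes $Y$ by the same monotone relation cannot separate. The statement is local and does not refer to an optimization problem.

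In this section we work on a standard probability space with a filtration $(\Fc_t)_{t\ge0}$ satisfying the usual conditions, a Brownian motion $Z=(B,W)$ and an $\Fc_0$-measurable variable $\xi$. The coefficients $\kappa_t\ge0$, $g_t(x)=(\beta_t(x),\gamma_t(x))$ and $F_t(x,a)\in\RR^d$ are non-anticipative Borel functionals of $(\xi,W)$, defined for all $x\in\RR^d$ and $a\in\RR^{d\times(d+k)}$. The clock $\clk_t:=\int_0^t\kappa_s^2ds$ is assumed to be a bijection of $[0,\infty)$, with inverse $\inv$. For a constant $L\geq 1$, we assume
\begin{equation}\label{eq:bounds}
\begin{gathered}
|g_t(x)|,\ |\beta_t(x)^{-1}|\le L,\qquad|g_t(x)-g_t(x')|\le L|x-x'|,\qquad|F_t(x,a)|\le L(\kappa_t+|a|),\\
|F_t(x,a)-F_t(x',a')|\le L|a-a'|+L(\kappa_t+|a|)|x-x'| .
\end{gathered}
\end{equation}

Let $M,M'$ be square-integrable c\`adl\`ag martingales, with $M_0$ a function of $\xi$. We do not assume $M_0=M_0'$. Let $\theta>0$ be a stopping time such that
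\begin{equation}\label{eq:theta}
|M_t|,|M'_t|\le L\quad\text{and}\quad\langle M\rangle_t,\langle M'\rangle_t,\clk_t\le1\qquad\text{for }t<\theta .
\end{equation}
Write $[M,Z]=\int\sigma\,dt$, so that $|\sigma|^2dt\le d\langle M\rangle$, and set
\[
\eta_t:=\one_{\{t<\theta\}}F_t(M_t,\sigma_t),\qquad Y:=\int\kappa\,g(M)\,dZ+\int\kappa\,\beta(M)\,\eta\,dt .
\]
Define $\sigma',\eta',Y'$ in the same way from $M'$. Note that $\int_0^\infty|\eta|^2dt\le4L^2$, and likewise for $\eta'$. The monotonicity hypothesis is:
\begin{enumerate}[label=(M)]
\item\label{M} Outside a null set, whenever $\omega_1,\dots,\omega_p$ have the same value of $(\xi,W)$ and $t\le\min_l\theta(\omega_l)$, the points $(Y_t,M_t)(\omega_l)$ and $(Y'_t,M'_t)(\omega_l)$, $l=1,\dots,p$, form a cyclically monotone set.
\end{enumerate}

\begin{theorem}[Local pathwise uniqueness]\label{thm:rigidity}
Under these assumptions, a.s.\ there is $\varepsilon>0$ such that $M=M'$ on $[0,\varepsilon)$.
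\end{theorem}

The proof has two parts. First, monotonicity implies that if the two processes $Y$ are close and the two martingales are not, then one of the martingales must soon oscillate. Finite quadratic variation thus bounds the ratio of the two distances in $L^2(d\clk)$. This does not suffice, because the drift of $Y'-Y$ contains $\sigma'-\sigma$. To control that term, we add $d$ copies of $M$, steered so that their processes $Y$ form a small simplex with $Y$. Cyclical monotonicity confines the differences of the martingales to a pointed cone, and a logarithmic barrier for this cone controls their volatilities.

Throughout, $C$ denotes constants depending only on $d$, $k$ and $L$. We begin with the cone. Let $e_1,\dots,e_d$ be the standard basis and $e_0=e_{d+1}:=0$.

\begin{lemma}\label{lem:cone}
There are $\varepsilon_0\in(0,1)$ and a finite family $\mathcal L$ of linear forms spanning the dual of $(\RR^d)^{d+1}$, both depending only on $d$, with the following property. If $(y_j,x_j)_{j=0}^{d+1}$ is cyclically monotone, $y_0=x_0=0$ and $|y_j-e_j|\le\varepsilon_0$ for all $j$, then $x=(x_1,\dots,x_{d+1})$ satisfies
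\[
|x|/C\le\ell(x)\le C|x|\qquad\text{for all }\ell\in\mathcal L .
\]
\end{lemma}

\begin{proof}
Let $f_{jl}:=(x_j-x_l)\cdot(y_j-y_l)\ge0$ and $f:=\sum_{j<l}f_{jl}$. For distinct $j,l\geq1$, the cycle $(0,j,l)$ gives $x_j\cdot y_l\le f_{j0}+f_{l0}$. Since $x_j\cdot y_l+x_l\cdot y_j=f_{j0}+f_{l0}-f_{jl}$, we also get $x_j\cdot y_l\ge-f_{jl}$. Together with $x_j\cdot y_j=f_{j0}$, this yields $|x_j\cdot y_l|\le f$ for all $j,l$.

The linear form $\ell_0(x):=\sum_{j<l}(x_j-x_l)\cdot(e_j-e_l)$ satisfies $|f-\ell_0(x)|\le C\varepsilon_0|x|$. Hence $|x|\le C\ell_0(x)+C\varepsilon_0|x|$. For small $\varepsilon_0$ this gives $|x|\le C_1\ell_0(x)$. Take for $\mathcal L$ the forms $\ell_0(x)\pm x_j\cdot e_l/(2C_1)$.
\end{proof}

The next lemma constructs a copy of $M$ whose process $Y$ has a prescribed drift. We write $\sigma_B$ for the first $d$ columns of $\sigma$.

\begin{lemma}[Steered copies]\label{lem:copies}
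Let $u$ be progressive with $\int_0^\infty|u|^2dt\le C$. There is an extension of the filtered space, preserving all martingales, which carries a random point $\omega^u\in\Omega$ with the same value of $(\xi,W)$ and with the following properties. Objects evaluated at $\omega^u$ are marked by a superscript $u$ and are adapted, and $\vartheta:=\eta+u-\eta^u$.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a} $Y^u=\int\kappa\,g(M^u)\,dZ+\int\kappa\,\beta(M^u)(\eta+u)\,dt$.
\item\label{it:b} $M^u-\int\sigma^u_B\vartheta\,dt$ is a local martingale with bracket $\langle M\rangle^u$, and $[M^u,Z]=\int\sigma^udt$.
\item\label{it:c} $\EE[f(\omega^u)]\le C\,\EE[f^2]^{1/2}$ for every measurable $f\ge0$ on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For progressive $\phi$ with $\int|\phi|^2dt$ bounded, let $\PP[\phi]$ have density $\exp(-\int\phi\,dB-\frac12\int|\phi|^2dt)$ with respect to $\PP$. Under $\PP[\phi]$, the process $(B+\int\phi\,dt,W)$ is a Brownian motion and the law of $\xi$ is unchanged. Glue $(\Omega,\PP[\eta+u])$ and $(\Omega,\PP[\eta])$ along $\xi$ and these Brownian motions, and let $\omega^u$ be the second coordinate. Then
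\[
\check B:=B+\int(\eta+u)\,dt=B^u+\int\eta^u\,dt,
\]
which gives \ref{it:a}.

Multiply the glued measure by $\exp(\int\phi\,d\check B-\frac12\int|\phi|^2dt)$. For $\phi=\eta+u$ we call the result $\PP$ again, and for $\phi=\eta^u$ we call it $\PP^u$. The first density is a martingale of the first factor and undoes the change of measure there. By Lemma~\ref{lem:gluing} and Bayes' rule, $\PP$ extends the original measure and preserves its martingales. In the same way, under $\PP^u$ the point $\omega^u$ has the original law and $M^u$ is a martingale. Dividing the two densities shows that $\PP^u=\PP[\vartheta]$.

Now \ref{it:b} follows from Girsanov's theorem, since a continuous density does not change predictable brackets. Property \ref{it:c} follows from the Cauchy--Schwarz inequality and $\int|\vartheta|^2dt\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Fix $0<\rho<\delta\le1/2$. We will let $\rho\to0$ and then $\delta\to0$.

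\medskip\noindent\emph{Step 1: the simplex.} Set $C_0:=2L/\varepsilon_0$ and
\[
r_t:=\rho+C_0\int_0^t\kappa|\eta'-\eta|\,ds,\qquad\lambda_t:=\frac{\clk_t\wedge\rho^2}{\rho}+C_0\int_0^t\kappa|\eta'-\eta|\,ds .
\]
Thus $\lambda\le r$, with equality from time $\inv(\rho^2)$ on. For $j=1,\dots,d$, let
\[
u^j_t:=\beta_t(M_t)^{-1}e_j\Big(\frac{\kappa_t}{\rho}\one_{\{t\le\inv(\rho^2)\}}+C_0|\eta'_t-\eta_t|\Big).
\]
We have $\int|u^j|^2dt\le C$ uniformly in $\rho$. Apply Lemma~\ref{lem:copies} successively to $u^1,\dots,u^d$, always with the original space as second factor, and mark the resulting objects by a superscript $j$. Let index $0$ refer to $M$, with $u^0:=0$. Let index $d+1$ refer to $M'$, with $u^{d+1}:=\eta'-\eta$. Put $\theta^0=\theta^{d+1}:=\theta$. Then \ref{it:a} and \ref{it:b} hold for every $j=0,\dots,d+1$, with $\vartheta^j=\eta+u^j-\eta^j$. By \ref{M} and \ref{it:c}, a.s.\ the points $(Y^j_t,M^j_t)$ form a cyclically monotone set for all $t\le\theta^*:=\min_j\theta^j$.

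Write
\[
U^j:=Y^j-Y,\qquad D^j:=M^j-M,\qquad\zeta^j:=\sigma^j-\sigma,
\]
and $D=(D^1,\dots,D^{d+1})$, $\zeta=(\zeta^1,\dots,\zeta^{d+1})$. Let $\langle M^j\rangle$ be the bracket in \ref{it:b}, and define the bounded increasing process
\[
Q_t:=\sum_{j=0}^{d+1}\big(\langle M^j\rangle_t\wedge1+\one_{\{t\ge\theta^j\}}\big).
\]
By \ref{it:c}, right-continuity and $\theta>0$, there is a bounded increasing function $\varpi$, independent of $\rho$, with
\begin{equation}\label{eq:modulus}
\EE[Q_{\inv(h)}]\le\varpi(h),\qquad\lim_{h\to0}\varpi(h)=0 .
\end{equation}
Denote by $\EE_s$ and $\PP_s$ conditioning on $\Fc_s$. For stopping times $s\le s'$,
\begin{equation}\label{eq:doob}
\EE_s\Big[\sup_{s\le t\le s',\ t<\theta^j}|M^j_t-M^j_s|^2\Big]\le C\,\EE_s[Q_{s'}-Q_s].
\end{equation}
Indeed, before $\theta^j$ the local martingale in \ref{it:b} has the same increments as the integral of $\one_{\{\langle M^j\rangle\le1\}}$ against it, to which Doob's inequality applies. The drift is bounded by the Cauchy--Schwarz inequality.

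Finally, let
\[
S_1:=\inf\{t:r_t\ge\sqrt\delta\},\qquad S_2:=\inf\Big\{t:\max_j|U^j_t-\lambda_te_j|\ge\varepsilon_0r_t\Big\},
\]
and $S:=\inv(\delta)\wedge\theta^*\wedge S_1\wedge S_2$. On $[0,S]$ we have $|U^j|\le2r$ and $r^2\le\delta$.

\medskip\noindent\emph{Step 2: an oscillation estimate.} Fix $s\ge0$ and let $s':=\inv(\clk_s+r_s^2)$. We claim that
\begin{equation}\label{eq:osc}
|D_s|^2\le C\,\EE_s[Q_{s'}-Q_s]\qquad\text{on }\{s<S\}.
\end{equation}
Fix $j\ge1$ and work on $\{s<S,\ D^j_s\ne0\}$, with $e:=D^j_s/|D_s^j|$. Glue two copies of the extended space along $\Fc_s$ and the increments of $W$ after $s$, and mark the second copy by a tilde. After time $s$, $(B,\widetilde B,W)$ is a Brownian motion. The time $s'$ is the same in both copies.

The process $\widehat U:=\widetilde Y^j-Y$ equals $U^j_s$ at time $s$. By \ref{it:a}, its drift is $\kappa a$ for a process $a$ with $\int|a|^2dt\le C$. Let $\Lambda:=4+8L$, and change measure so that $B$ acquires the drift
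\[
\phi:=\beta(M)^{-1}\big(a+\Lambda\kappa e/r_s\big)\one_{[s,s']},\qquad\int|\phi|^2dt\le C .
\]
Under the new measure, $\widehat U_{s'}$ is the sum of $U^j_s-\Lambda r_se$ and a martingale increment with conditional second moment at most $4L^2r_s^2$. By Chebyshev's inequality, the event
\[
G:=\big\{|\widehat U_{s'}+\Lambda r_se|\le\Lambda r_s/2\big\}
\]
has conditional probability at least $3/4$ under that measure. By the Cauchy--Schwarz inequality, $\PP_s(G)\ge1/C$.

On $G$ we have $e\cdot\widehat U_{s'}\le-\Lambda r_s/2$ and $|\widehat U_{s'}|\le3\Lambda r_s/2$. If also $s'<\theta\wedge\widetilde\theta^j$, then \ref{M} gives $(\widetilde M^j_{s'}-M_{s'})\cdot\widehat U_{s'}\ge0$, and therefore
\[
|\widetilde M^j_{s'}-M_{s'}-D^j_s|\ge|D_s^j|/3 .
\]
So on $G$, either one of $\theta,\widetilde\theta^j$ occurs by time $s'$, or one of $M,\widetilde M^j$ moves by $|D^j_s|/6$ before its stopping time. Each of these events involves a single copy. By \eqref{eq:doob},
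\[
1/C\le C\big(1+|D^j_s|^{-2}\big)\,\EE_s[Q_{s'}-Q_s].
\]
Since $|D^j_s|\le2L$, this proves \eqref{eq:osc}.

We now integrate in $s$. Fix $t$. If $s_1<t\le s_1'$, then, as $r$ is increasing,
\[
\int_{s_1}^t\frac{d\clk_s}{r_s^2}\le\frac{\clk_t-\clk_{s_1}}{r_{s_1}^2}\le1 .
\]
Hence $\int\one_{\{s<t\le s'\}}r_s^{-2}d\clk_s\le1$. Moreover $s'\le\inv(2\delta)$ for $s<S$. Fubini's theorem, \eqref{eq:osc} and \eqref{eq:modulus} give
\begin{equation}\label{eq:energy}
\EE\int_0^S\frac{|D_s|^2}{r_s^2}\,d\clk_s\le C\,\EE\int_0^S\frac{Q_{s'}-Q_s}{r_s^2}\,d\clk_s\le C\varpi(2\delta).
\end{equation}

\medskip\noindent\emph{Step 3: the simplex keeps its shape.} By \ref{it:a}, $U^j=I^j+\int\kappa\beta(M^j)u^jdt$, where
\[
I^j:=\int\kappa\big(g(M^j)-g(M)\big)\,dZ+\int\kappa\big(\beta(M^j)-\beta(M)\big)\eta\,dt .
\]
For $1\le j\le d$ we have $\kappa\beta(M^j)u^jdt=\beta(M^j)\beta(M)^{-1}e_j\,d\lambda$. With the choice of $C_0$, this gives
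\begin{equation}\label{eq:shape}
|U^j_t-\lambda_te_j|\le|I_t^j|+L^2r_t\sup_{s<t}|D^j_s|\quad(1\le j\le d),\qquad|U^{d+1}_t|\le|I^{d+1}_t|+\frac{\varepsilon_0}2r_t .
\end{equation}
Let $V^j:=\int r^{-1}dI^j$. Integration by parts and the monotonicity of $r$ give $|I^j_t|\le2r_t\sup_{s\le t}|V^j_s|$. By Doob's inequality, the bound on $\int|\eta|^2dt$ and \eqref{eq:energy},
\[
\EE\sup_{t\le S}|V^j_t|^2\le C\varpi(2\delta).
\]
For $j\le d$ we have $D^j_0=0$, because $M_0$ is a function of $\xi$. So \eqref{eq:doob} gives $\EE\sup_{t<S}|D^j_t|^2\le C\varpi(\delta)$.

If $S=S_2$, then \eqref{eq:shape} shows that either $\sup_{t\le S}|V^j_t|\ge\varepsilon_0/4$ for some $j$, or $L^2\sup_{t<S}|D_t^j|\ge\varepsilon_0/2$ for some $j\le d$. Since also $\PP(\theta^*\le\inv(\delta))\le\varpi(\delta)$, we obtain
\begin{equation}\label{eq:survive}
\PP(S=S_2\text{ or }S=\theta^*)\le C\varpi(2\delta).
\end{equation}

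\medskip\noindent\emph{Step 4: the simplex stays small.} Let $s_0:=\inv(\rho^2)\wedge S$ and
\[
\Xi:=\int_{s_0}^S\frac{|\zeta_t|^2}{(\rho+|D_t|)^2}\,dt\le C\rho^{-2}.
\]
On $\{s_0<S\}$, Lemma~\ref{lem:cone} applies to $(U^j_t/r_t,D^j_t)_j$ for all $t\in[s_0,S]$. The endpoint $S$ is included, because $U$ is continuous and \ref{M} holds at $\theta^*$. Hence, for $\ell\in\mathcal L$, the semimartingale $X:=\rho+\ell(D)$ satisfies on this interval
\[
X\ge\rho,\qquad(\rho+|D|)/C\le X\le C(\rho+|D|),\qquad X_{s_0}\le C .
\]
Put $f:=\kappa+|\sigma|$, so that $\int_0^Sf^2dt\le4$. By \eqref{eq:bounds} and the definition of $u^j$, on $(s_0,S)$,
\begin{equation}\label{eq:driftbound}
|\eta'-\eta|+|\vartheta^j|\le C\big(|\zeta|+f|D|\big).
\end{equation}
By \ref{it:b}, the drift of $X$ is at most $C\sum_j|\sigma^j||\vartheta^j|$ in absolute value. As $\int_0^S|\sigma^j|^2dt\le1$, its integral against $1/X$ over $(s_0,S)$ is at most $C(\sqrt\Xi+1)$. The continuous martingale part of $X$ satisfies $d\langle X^c\rangle\ge|\ell(\zeta)|^2dt$, where $\ell$ acts on each column.

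The jump terms in It\^o's formula for $\log X$ are nonpositive by concavity. After localizing the martingale part, we obtain
\[
\frac12\,\EE\int_{s_0}^S\frac{|\ell(\zeta_t)|^2}{X_t^2}\,dt\le\log\frac C\rho+C\,\EE[\sqrt\Xi+1].
\]
Sum over $\mathcal L$. Since these forms span the dual space and $\EE[\Xi]<\infty$,
\begin{equation}\label{eq:log}
\EE[\Xi]\le C\log(1/\rho).
\end{equation}

By the Cauchy--Schwarz inequality, $r_{s_0}\le C\rho$. By \eqref{eq:driftbound},
\[
\log\frac{r_S}{r_{s_0}}=C_0\int_{s_0}^S\frac{\kappa|\eta'-\eta|}{r}\,dt\le C\big(\sqrt\Xi+1\big)\left(\int_0^S\frac{(\rho+|D|)^2}{r^2}\,d\clk\right)^{1/2}.
\]
The last integral has bounded expectation, by \eqref{eq:energy} and $r\ge\rho$. With \eqref{eq:log}, this yields $\EE\log(r_S/\rho)\le C\sqrt{\log(1/\rho)}$. Markov's inequality gives
\begin{equation}\label{eq:small}
\PP(r_S\ge\sqrt\rho)\le\frac{C}{\sqrt{\log(1/\rho)}} .
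\end{equation}

\medskip\noindent\emph{Step 5: conclusion.} Note that $r_S<\sqrt\rho$ excludes $S=S_1$. By \eqref{eq:survive} and \eqref{eq:small}, the event $\{S=\inv(\delta),\ r_S<\sqrt\rho\}$ has probability at least $1-C\varpi(2\delta)-o(1)$ as $\rho\to0$. On this event,
\[
\int_0^{\inv(\delta)}|M'-M|^2\,d\clk\le\rho\int_0^S\frac{|D|^2}{r^2}\,d\clk .
\]
The right-hand side has expectation at most $C\rho$, and the left-hand side does not depend on $\rho$. Therefore the left-hand side vanishes with probability at least $1-C\varpi(2\delta)$. Since $\clk$ is strictly increasing and the paths are right-continuous, $M=M'$ on $[0,\inv(\delta))$ with at least this probability. Let $\delta\to0$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proposition}\label{prop:pathwise}
Let $M,M'$ be relaxed optimizers on the same filtered standard probability space, with the same $Z$ and with $M_0=M'_0$. Then $M_T=M'_T$ a.s.
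\end{proposition}

\begin{proof}
Choose $\TT$ so that $M_q=\bar M_q$ and $M'_q=\bar M'_q$ a.s.\ for all $q\in\TT$ other than the maturities. Suppose that $M_{T_i}=M'_{T_i}$ for some $i<n$, so that the two martingales agree up to $T_i$. We show that $M_{T_{i+1}}=M'_{T_{i+1}}$.

Choose between $M$ and $M'$ by an independent fair coin. By convexity of $\Psi$, the resulting model is a relaxed optimizer. Apply Proposition~\ref{prop:monotone} to its reduction. The variable $\xi$ does not depend on the coin, so for each $q\in\TT\cap(T_i,T_{i+1}]$,
\begin{equation}\label{eq:common}
(Y_q,M_q)\in\Gamma_q(\xi,W)\quad\text{and}\quad(Y'_q,M'_q)\in\Gamma_q(\xi,W)\qquad\text{a.s.},
\end{equation}
with the same cyclically monotone set.

Let $\tau:=\inf\{t\ge T_i:\bar M_t\ne\bar M'_t\}\wedge T_{i+1}$. By locality of covariations and stochastic integrals, $Y=Y'$ on $[0,\tau]$. Suppose that $\PP(\tau<T_{i+1})>0$. Then, for some convex compact $K\subset A$ and some constant $L_0$, the $\bar\Fc_\tau$-measurable event
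\[
\big\{\tau<T_{i+1},\ \bar M_\tau,\bar M'_\tau\in\operatorname{int}K,\ L^K_\tau<L_0\big\}
\]
has positive probability. We condition on it, shift time by $\tau$, and verify the hypotheses of Theorem~\ref{thm:rigidity}.

As initial variable take $(\xi,\tau,W_{\cdot\wedge\tau},Y_\tau,\bar M_\tau)$. Beyond $T$, extend $Z$ as a Brownian motion, keep the martingales constant and set $\kappa:=1$. The clock is a bijection by \ref{A1}. Until $L^K$ reaches $L_0$ or time reaches $T$, use the coefficients
\[
g_t(x)\qquad\text{and}\qquad F_t(x,a):=\beta_t(x)^{-1}\nabla g_t(x)^*\big[a-\kappa_tg_t(x)\big],
\]
with $x$ replaced by its projection onto $K$. Afterwards use $g:=(I,0)$ and $F:=0$. By \ref{A2}, the bounds \eqref{eq:bounds} hold for a suitable $L$.

Let $\theta$ be the first shifted time at which one of the following happens: the coefficients are switched; $\bar M$ or $\bar M'$ leaves $K$; a shifted bracket or the clock exceeds $1$; or the shifted time equals $(T_{i+1}-\tau)/2$. By right-continuity $\theta>0$, and \eqref{eq:theta} holds after increasing $L$. On $[0,\theta]$, the processes called $Y,Y'$ in Section~\ref{sec:rigidity} are $Y_{\tau+\cdot}-Y_\tau$ and $Y'_{\tau+\cdot}-Y_\tau$. Condition \ref{M} follows from \eqref{eq:common} by taking limits from the right, since the initial variable and the shifted $W$ determine $\xi$, $\tau$, $Y_\tau$ and the original $W$.

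Theorem~\ref{thm:rigidity} now shows that $\bar M=\bar M'$ on a right neighbourhood of $\tau$, including $\tau$ itself. This contradicts the definition of $\tau$. Hence $\tau=T_{i+1}$ and $Y_{T_{i+1}}=Y'_{T_{i+1}}$ a.s. By \eqref{eq:common} at $q=T_{i+1}$ and Lemma~\ref{lem:single}, $M_{T_{i+1}}=M'_{T_{i+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\ref{it:unique} A relaxed optimizer exists by Proposition~\ref{prop:compact}. Glue the reductions of any two relaxed optimizers along $M_0$ and $Z$. By Proposition~\ref{prop:pathwise}, their terminal values agree. These values are conditionally independent given $(M_0,Z)$, so they equal one and the same Borel function $\Phi(M_0,Z)$.

In any model, $\EE[\Phi(M_0,Z)|\Fc_t]$ is a fixed function of $(M_0,Z_{\cdot\wedge t})$. Hence, on the given space, $M^*_t:=\EE[\Phi(X_0,Z)|\Fc_t]$ has the law of a relaxed optimizer, jointly with $Z$, and $M^*_0=X_0$. By the martingale representation theorem for the filtration of $(X_0,Z)$, we have $M^*\in\Mc$. Every optimizer in $\Mc$ is therefore a relaxed optimizer and has terminal value $\Phi(X_0,Z)$.

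\ref{it:bass} Apply Proposition~\ref{prop:monotone} with $t\in\TT$. By \ref{it:unique}, $\xi$ is a function of $(X_0,Z_{\cdot\wedge T_i})$. The set $\Gamma_t$ depends on $W$ only up to time $t$, because later increments are independent of $\Fc_t$. Let $m_t(y)$ be the point $x$ with $(y,x)\in\Gamma_t$, whenever there is exactly one. Lemma~\ref{lem:single} gives $M^*_t=m_t(Y^*_t)$.

\ref{it:feedback} Fix $t<T$, and let $H_t$ be the variable in the relevant case of the statement. Glue two copies of $M^*$ along $H_t$ and the increments of $Z$ after $t$. Follow the first copy up to $t$ and the second afterwards. This is a relaxed model with the same cost and the same value of $\Psi$. By \ref{it:unique}, its terminal value is that of the first copy. So the two conditionally independent terminal values agree, and $M^*_T$ is a function of $H_t$ and the increments of $Z$ after $t$. Consequently,
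\[
\frac1h\,\EE\Big[\int_t^{t+h}\sigma^*_s\,ds\,\Big|\,\Fc_t\Big]=\frac1h\,\EE\big[M^*_T(Z_{t+h}-Z_t)^\top\,\big|\,\Fc_t\big]
\]
is a function of $H_t$. For a.e.\ $t$, the left-hand side converges to $\sigma^*_t$ in $L^2$ as $h\downarrow0$.

\ref{it:conv} By Proposition~\ref{prop:compact} and \ref{it:unique}, $(X_0,Z,M^l_T)$ converges in law to $(X_0,Z,\Phi(X_0,Z))$. Approximating $\Phi$ in probability by continuous maps shows that $M^l_T\to M^*_T$ in probability. The sequence is bounded in $L^2$, so it converges in $L^p$ for $p<2$. The Doob and Burkholder--Davis--Gundy inequalities give the claim. If the terminal law is prescribed, the $L^2$ norms are equal, and the convergence holds in $L^2$.

Finally, let $\hs$ be $L$-Lipschitz. Then $N^l_T\to N^*_T$ in probability. Both terms of the objective are lower semicontinuous by Proposition~\ref{prop:compact}, and their sum converges, so $\EE|N^l_T|^2\to\EE|N^*_T|^2$. Thus $N^l_T\to N^*_T$ in $L^2$. We conclude by Gronwall's inequality, since
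\[
\EE|M^l_t-M^*_t|^2\le2\EE|N^l_T-N^*_T|^2+2L^2\int_0^t\EE|M^l_s-M^*_s|^2ds .\qedhere
\]
\end{proof}

\section{Further extensions and applications}\label{sec:applications}

\paragraph{Stochastic and rough volatility references.}
When the marginals are prescribed, convex order is the only condition needed on the data.

\begin{corollary}\label{cor:marginals}
Assume \ref{A1}, \ref{A2} and $\EE\int_0^T\sup_{x\in A}|\hs_t(x)|^2(1+|x|)^{-2}dt<\infty$. Let $\mu=\nu_0,\nu_1,\dots,\nu_n\in\mathcal P_2(A)$ increase in convex order. Then exactly one $M\in\Mc$ with $M_{T_i}\sim\nu_i$ for all $i$ minimizes $\EE\int_0^T|\sigma_t-\hs_t(M_t)|^2dt$, and all conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
The indicator of the marginal constraints satisfies \ref{A3} and \ref{A4}. By Strassen's theorem \cite{St65}, there is a martingale $(X_i)_{i=0}^n$ with marginals $\nu_i$. Take it independent of $Z$, and set $M_t:=X_i$ on $[T_i,T_{i+1})$ and $M_T:=X_n$. By independence, this relaxed model has finite cost.
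\end{proof}

\begin{example}
Let $d=1$, $A=(0,\infty)$ and
\[
\hs_t(x)\,dZ_t=\sqrt{V_t}\;x^{\alpha}\big(\sqrt{1-\varrho^2}\,dB_t+\varrho\,dW^1_t\big),\qquad0\le\alpha\le1,\quad|\varrho|<1 .
\]
Corollary~\ref{cor:marginals} applies with $\kappa=\sqrt V$ whenever $V$ is continuous and adapted to $W$, $V_t>0$ a.s.\ for each $t$, and $\EE\int_0^TV_t\,dt<\infty$. This covers the Heston model, with or without the Feller condition, the SABR model, and the rough Bergomi model \cite{BFG16} for every Hurst parameter. By Theorem~\ref{thm:main}\ref{it:feedback}, the calibrated volatility depends only on time, the current price and the past of the factor noise.
\end{example}

\paragraph{Convergence of the $q_x$-Bass interpolations.}
Consider the setting of \cite{Ma26b}, so that $k=0$ and $\hs(t,x)$ is Lipschitz in $x$, and suppose that Assumption~\ref{ass} holds. By \cite[Theorem~3.3]{Ma26b}, whenever the discrete problem on a partition $\mathcal T$ has an optimizer admitting a continuous-time Bass interpolation, the cost of this interpolation exceeds the optimal value by at most $C\sqrt{|\mathcal T|}$. Started from $X_0$, these interpolations thus form a minimizing sequence as the mesh $|\mathcal T|$ tends to zero. By Theorem~\ref{thm:main}\ref{it:conv}, their paths and their volatilities converge in $L^2$ to those of $M^*$. The limit does not depend on the partitions.

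\paragraph{Partial information and other constraints.}
Condition \ref{A3} allows exact prices, bid--ask intervals and continuous convex penalties for any continuous payoffs of linear growth in $(M_{T_0},\dots,M_{T_n})$. These include basket, forward-start and discretely sampled Asian options. If $A\ne\RR^d$, the constraints must also keep mass away from the boundary. For $A=(0,\infty)$, a bound on $\EE[M_T^2-\log M_T]$ does this and also gives \ref{A4}.

One may also take $\Psi(\pi)=\int G\,d\pi$ on $\{x_0\sim\mu\}$, with $G\geq0$ lower semicontinuous, $A=\RR^d$ and $\hs$ of linear growth. We then obtain a unique strong optimal control for a non-convex control problem with random coefficients. For $d=1$ and $k=0$, this is the dual problem of hedging under constant price impact studied in \cite{BT22}, for discretely monitored payoffs.

Convexity of $\Psi$ is needed only for uniqueness. Without it, a relaxed optimizer $M$ still exists. It is also optimal for the convex constraint $\pi=\pi^M$, and hence it is continuous and adapted to $(M_0,Z)$.

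\paragraph{Degenerate references.}
The approximation theorem of \cite{Ma26b} assumes a Lipschitz reference with absolutely continuous transition kernels. These hypotheses do not guarantee an optimizer, and the invertibility in \ref{A2} cannot be weakened to H\"ormander's condition.

\begin{example}
Let $d=2$, $k=0$, $A=\RR^2$ and
\[
\hs(x)=\operatorname{diag}\big(h(x_2),\,x_1\big),\qquad h(z):=2+\cos(\pi z).
\]
The fields $h(x_2)\partial_1$ and $x_1\partial_2$, together with their bracket, span $\RR^2$ at every point. The transition kernels are therefore absolutely continuous \cite[Section~2.3]{Nu06}. Prescribe $M_0=0$ and $M_T=(0,\pm1)$ with equal probabilities. Every admissible martingale has first coordinate zero, so its cost is
\[
1+\EE\int_0^Th(M_t^2)^2\,dt,
\]
where $M^2$ is the second coordinate. Since $h\ge1$, $h(0)=3$ and $M$ is continuous, the cost exceeds $1+T$. For $M^2_t=\EE[\operatorname{sign}B^2_\varepsilon|\Fc_t]$ it tends to $1+T$ as $\varepsilon\to0$. Hence there is no optimizer.
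\end{example}

Our argument does not cover perfectly correlated references, references that depend on the past of the candidate, or constraints at a continuum of dates. We also do not claim that the representation in Theorem~\ref{thm:main}\ref{it:bass} implies optimality. For $d\ge2$, the analogous implication for Bass martingales is false \cite{BHP26b}.

\appendix
\section{Appendix}

The following form of the Yamada--Watanabe coupling is standard; see \cite{Ku14}.

\begin{lemma}[Gluing]\label{lem:gluing}
For $j=1,\dots,p$, let $(\Omega^j,(\Fc^j_t)_{t\ge a},\PP^j)$ be a filtered standard probability space, with an $\Fc^j_a$-measurable variable $\xi^j$ and a Brownian motion $V^j$ started from zero at time $a$. Suppose that the $\xi^j$ have the same law on a Polish space. Equip the product with the measure with marginals $\PP^j$ under which all $(\xi^j,V^j)$ equal a common $(\xi,V)$ and the factors are conditionally independent given $(\xi,V)$. Then every martingale of a factor is a martingale for $(\bigvee_j\Fc_t^j)_{t\geq a}$.
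\end{lemma}

\begin{proof}
Let $X$ be a martingale of the first factor, let $s<t$, and let $f_j$ be bounded and $\Fc^j_s$-measurable. The increments of $V$ after $s$ are independent of $\Fc_s^j$, so $\EE[f_j|\xi,V]$ is a function of $(\xi,V_{\cdot\wedge s})$. It is thus $\Fc^1_s$-measurable. By conditional independence,
\[
\EE\Big[(X_t-X_s)\prod_jf_j\Big]=\EE\Big[(X_t-X_s)\,f_1\prod_{j>1}\EE[f_j|\xi,V]\Big]=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
In the first case of \ref{A4}, second moments are bounded by assumption. In the second case this follows from Gronwall's inequality and
\[
\EE|M^l_t-M^l_0|^2\le2J(M^l)+2C^2\int_0^t\EE(1+|M^l_s|)^2ds .
\]

Fix $\TT$ and reduce the models. The laws of $(Z^l,(M^l_q)_{q\in\TT})$ are tight. By Skorokhod's representation theorem, we may assume that a subsequence converges a.s.\ to some $(Z,(M_q)_{q\in\TT})$, each model keeping its own filtration. Then $M^l_q\to M_q$ in $L^1$. For $\Fc_t:=\sigma(Z_s,M_q:s,q\le t)$, the process $Z$ is a Brownian motion and $M_q=\EE[M_T|\Fc_q]$, since both properties pass to the limit. Set $M_t:=\EE[M_T|\Fc_t]$. By \ref{A3}, $\Psi(\pi^M)\le\liminf\Psi(\pi^{M^l})<\infty$. In particular $M_T\in A$ a.s., and $M$ is a relaxed model.

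It remains to treat $J$. For a partition in $\TT$ with mesh $h$, let $\lfloor t\rfloor$ be the last partition point not exceeding $t$. Orthogonality of increments gives
\[
\EE\int_0^T|\bar M^l_t-M^l_{\lfloor t\rfloor}|^2dt\le h\,\EE|M^l_T|^2,
\]
and likewise for $M$. Hence $\bar M^l\to\bar M$ in $L^1(dt\otimes\PP)$. By \eqref{eq:contain} and Doob's inequality, there is a compact $K\subset A$, independent of $l$, which contains the path of $\bar M^l$ with probability as close to one as we wish. The same holds for $\bar M$.

The processes $W^l$ converge to $W$ and have the same law. By Lusin's theorem, $\hs(t,W^l,\cdot)\to\hs(t,W,\cdot)$ in $C(K)$, in $dt\otimes\PP$-measure. The bounds in \ref{A1} and \ref{A2} have a law that does not depend on $l$. It follows that
\[
\int_0^T\big|\hs(t,W^l,\bar M^l_t)-\hs(t,W,\bar M_t)\big|^2dt\longrightarrow0\quad\text{in probability}.
\]

The corresponding stochastic integrals also converge in probability. To see this, replace each integrand, on every cell of a fine uniform grid, by its average over the preceding cell. The integrals of these adapted step processes converge. The error in the integrands is small in $L^2(dt)$ in probability, uniformly for large $l$, so the error in the integrals is small in probability. Thus $N^l_T\to N_T$ in probability.

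Finally, $\EE\int_0^T|\hs(t,W^l,\bar M^l_t)|^2dt\le2J(M^l)+2\EE|M^l_T-M^l_0|^2$ is bounded. Fatou's lemma gives $\EE\int_0^T|\hs(t,W,\bar M_t)|^2dt<\infty$ and $J(M)\le\liminf J(M^l)$.
\end{proof}

\end{document}
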